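# Leveraging Similarities at the Minimax Rate with Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems in which the actions are the leaves of a tree of depth $L$, nearby leaves have similar losses, and the learner plays and pays for two actions per round. Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard (2026) gave best-of-both-worlds bounds for this problem. Their adversarial bound pays a factor of up to $\sqrt L$ for dividing the observations among the levels. We define a complexity $\mathfrak C_T$ such that, for every tree and horizon, the minimax regret lies between $\mathfrak C_T$ and $\mathfrak C_T\sqrt{\ln(eL)}$, up to universal constants. The last factor is necessary: on the $4$-ary tree with dyadic scales, the minimax regret is $\Theta(L\sqrt{T\ln(eL)})$, where the previous bound was $O(L^{3/2}\sqrt T)$. Our algorithm keeps the earlier stochastic guarantee. For Lipschitz bandits in the plane, we lower the regret from $\sqrt T(\ln T)^{3/2}$ to $\sqrt{T\ln T}(\ln\ln T)^{3/2}$ and prove a lower bound of order $\sqrt{T\ln T}$.

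## 1. Introduction

Consider a streaming service whose catalogue is organized by genre, artist and album. Two songs from one album tend to be received alike, while songs from different genres need not be. If the service tries two songs under the same conditions, the difference between the outcomes is small whenever the songs are close in the hierarchy. Choices at the lower levels are therefore more numerous, but also less noisy.

Eldowa et al. (2026) exploit this by drawing a level from a fixed distribution and comparing two actions at that level. Their analysis treats the levels separately and adds up the resulting regrets. If $L$ levels are equally hard, each receives a fraction $1/L$ of the comparisons, and the bound is $L^{3/2}$ times that of one level. They prove no lower bound for this feedback. This leaves a basic question: *how does the cost of learning really accumulate over the levels?*

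We show that the answer in this example is $L\sqrt{\ln L}$. Our algorithm absorbs estimation noise into the weights of its regularizer and moves these weights down the tree, so that fluctuations at different levels cancel.

### 1.1 Contributions

**(1) Lower bounds for two-point feedback.** Every tree forces regret of order $\mathfrak C_T$, the value of an explicit concave program. For every depth $L$, some tree forces regret of order $\mathfrak C_T\sqrt{\ln(eL)}$ (Theorem 2).

**(2) A matching best-of-both-worlds algorithm.** One algorithm has regret $O(\mathfrak C_T\sqrt{\ln(eL)})$ on every tree, balanced or not. Up to constants, it also satisfies both bounds of Eldowa et al. (Theorem 6). The improvement concerns the adversarial bound.

**(3) Application to Lipschitz bandits.** In dimension two, the minimax regret is $\sqrt T(\ln T)^{1/2+o(1)}$ (Theorem 7).

### 1.2 Related Work

**Exploiting structure with multi-point feedback.** Martin et al. (2022) studied nested action sets with semi-bandit feedback. Our model, the nested Tsallis regularizer and the comparison of a node with its parent all come from Eldowa et al. (2026), whose Theorem 3 and Corollary 5 we improve. The contextual extension by Eldowa and Gaillard (2026) also draws levels from a fixed distribution, and its critical rate is again $\sqrt T(\ln T)^{3/2}$.

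**Techniques from other settings.** We use the hints of optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013), chosen in the spirit of defensive forecasting (Vovk et al., 2005). Our weights move along the Pólya urn flow of Levin and Peres (2010). The stochastic bound is preserved by the switching idea of Banerjee et al. (2024) and the self-bounding argument of Zimmert and Seldin (2021). The quantity $\mathfrak C_T$ resembles the majorizing measure functionals of Talagrand (1990). The planar algorithm uses a stopping-time decomposition as in David and Semmes (1993), with a John–Nirenberg argument. The lower bounds use the classical second-moment method for mixtures and Moser's truncated logarithm. We prove what we need of each.

## 2. Preliminaries

**A tree-based action set.** The $K$ actions are the leaves of a known rooted tree with levels $V_0,\dots,V_L=\mathcal A$. We assume $|V_1|\ge2$, since otherwise the first level can be deleted. We write $v\preceq w$ if $v$ is $w$ or an ancestor of $w$, and $v^-$ for the parent of $v$. A *path* runs from the root to a leaf, and sums over nodes omit the root. For $p$ in the simplex $\Delta_K$, let $p_v$ be the mass below $v$ and $p|v$ the conditional distribution below $v$. The symbol $\lesssim$ hides universal constants.

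**Tree-compatible losses.** Fix scales $\sigma_1\ge\dots\ge\sigma_L>\sigma_{L+1}=0$, and put $\sigma_v=\sigma_j$ for $v\in V_j$. A loss $y:\mathcal A\to\mathbb R$ is *compatible* if $|y(a)-y(b)|\le\sigma_j$ whenever $j$ is the first level at which the ancestors of $a$ and $b$ differ.

**The two-point game.** In round $t$, the environment chooses a compatible $y_t$, which may depend on earlier rounds. The learner simultaneously chooses $A_{t,1},A_{t,2}$ and observes their losses. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\frac{y_t(A_{t,1})+y_t(A_{t,2})}2-\inf_{a\in\mathcal A}\mathbb E\sum_{t=1}^Ty_t(a),$$
and $\mathrm{Reg}^*_T$ denotes the minimax value. We write $\mathbb E_t$ for expectation given the past and $y_t$.

**Condition 1 (stochastic setting).** Some $\Delta\in\mathbb R_+^K$ with at most one zero entry satisfies $\mathrm{Reg}_T\ge\frac12\mathbb E\sum_t(\Delta(A_{t,1})+\Delta(A_{t,2}))$.

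**Known bounds.** Let $\Gamma(j,\Delta)$ be the sum of $1/\min_{a\succeq v}\Delta(a)$ over those $v\in V_j$ for which the minimum is positive. Put
$$K_{\rm eff}(x)=\Big(\sum_jx_j\sqrt{|V_j|}\Big)^2,\qquad K^{\rm sto}_{\rm eff}(x)=\Big(\sum_jx_j\sqrt{\Gamma(j,\Delta)}\Big)^2.$$
For any positive $\delta\in\Delta_L$, Eldowa et al. (2026, Theorem 3) achieve
$$\mathrm{Reg}_T\lesssim\sqrt{K_{\rm eff}(\sigma/\delta)}+\begin{cases}\sqrt{K_{\rm eff}(\sigma/\sqrt\delta)\,T}&\text{always,}\\ K^{\rm sto}_{\rm eff}(\sigma/\sqrt\delta)\ln(eT)&\text{under Condition 1.}\end{cases}\tag{1}$$

**The complexity of a tree.** Let $\phi(x)=\sqrt{1+x}-1$, which is of order $\min\{x,\sqrt x\}$. Define
$$\mathfrak C_T=\max_{u\in\Delta_K}\sum_{j=1}^L(\sigma_j-\sigma_{j+1})\sum_{v\in V_j}\phi(Tu_v).$$
By Cauchy–Schwarz, $\mathfrak C_T\le\sqrt{K_{\rm eff}(\sigma)T}$. Our running example is the *critical tree*: the complete $4$-ary tree with $\sigma_j=2^{-j}$. For $T\ge4^L$ it has $\mathfrak C_T\asymp L\sqrt T$, while the best $\delta$ in (1) gives $L^{3/2}\sqrt T$.

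The following normalization is proved in Appendix A.

**Lemma 1.** *By deleting levels, one obtains a tree with scales $\sigma'_{j+1}\le\sigma'_j/2$ and the following properties.*

*(a) Every compatible loss is $\sigma'$-compatible, and every $\sigma'/2$-compatible loss is compatible. The value $F=\max_u\sum_v\sigma'_v\phi(Tu_v)$ lies in $[\mathfrak C_T,4\mathfrak C_T]$.*

*(b) With $R=4F$, some positive $u\in\Delta_K$ satisfies*
$$\sum_v\sigma'_v\phi(Tu_v)\ge\frac R8\qquad\text{and}\qquad\sum_{v\preceq a}\sigma'_v\min\{T,\sqrt{T/u_v}\}\le R\quad\text{for all }a.\tag{2}$$

## 3. Lower Bounds: The Price of Depth

**Theorem 2.** *(a) For every tree and every $T$, $\mathrm{Reg}_T^*\gtrsim\mathfrak C_T$, even against i.i.d. losses.*

*(b) For the critical tree and $T\ge4^L$, $\mathrm{Reg}_T^*\gtrsim L\sqrt{T\ln(eL)}$.*

**Intuition and impact on the sequel.** Both proofs (Appendix B) give a small advantage to the ancestors of a hidden leaf. In (b), a hidden front moves up the tree as time passes. The advantage of a node is inversely proportional to its distance from the front, and it is suspended if the learner samples that node too often. Both the total advantage and the information revealed above the front are governed by a harmonic sum. The first is linear in the size of the bias and the second is quadratic, which produces $\sqrt{\ln L}$. The same harmonic profile appears in our algorithm.

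## 4. Basic Results for the Nested Tsallis Regularizer

A *comparison* of two distributions $\nu,\nu'$ plays $A_1\sim\nu$ and $A_2\sim\nu'$, and records $o=y(A_1)-y(A_2)$. Suppose that comparison $e$ is to be drawn with probability $P_e$. The *load* is the measure $\sum_eP_e(\nu_e+\nu'_e)$. If the load is at most $2p$, then $\sum_eP_e\le1$. With the remaining probability, we play twice an action drawn proportionally to $2p$ minus the load. The expected loss of the round is then exactly $\langle p,y\rangle$.

Give every node a distribution $\nu_v$ on the leaves below it, and put $\ell_v=\langle\nu_v-\nu_{v^-},y\rangle$. Telescoping gives
$$\langle p-q,y\rangle=\sum_v\ell_v(p_v-q_v).\tag{3}$$
Suppose that we compare $\nu_v$ with $\nu_{v^-}$ with probability $p_v\pi_v$, and that this comparison has $|o|\le s_v$. We call $\pi_v$ the *rate* of $v$. The *direct estimator* of $\ell_v$ is
$$z_v=\mathbf 1\{\text{this comparison is drawn}\}\frac{o+s_v}{p_v\pi_v}-s_v .$$
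It is unbiased. For any *hint* $m_v\in[-s_v,s_v]$, the residual $r_v=z_v-m_v$ satisfies
$$r_v\ge-2s_v,\qquad\mathbb Er_v^2\le8s_v^2/(p_v\pi_v).\tag{4}$$

The next lemma treats an estimate in one of two ways. A *passive* node pays the usual variance term. An *active* node changes its regularization weight instead, and pays only a linear term.

**Lemma 3.** *Let $\Phi(q)$ be an affine function plus $\sum_v\hat b_v\sqrt{q_v}$, where $\hat b_v\ge b_v>0$. Suppose that all $p_v>0$ and*
$$\langle\nabla\Phi(p),q-p\rangle\le\sum_vm_v(q_v-p_v)\quad\text{for all }q\in\Delta_K.\tag{5}$$
*Let $r_v=z_v-m_v\ge-b_v/(4\sqrt{p_v})$, and set*
$$\Phi^+(q)=\Phi(q)+\sum_vz_v(p_v-q_v)+\sum_{v\text{ active}}2r_v\sqrt{p_vq_v}.$$
*Then*
$$\max\Phi^+\le\Phi(p)+\sum_{v\text{ active}}2p_vr_v+\sum_{v\text{ passive}}4p_v^{3/2}r_v^2/b_v.$$

*Proof.* Put $d_v=\sqrt{q_v}-\sqrt{p_v}$, so that $q_v-p_v=2\sqrt{p_v}d_v+d_v^2$. The square root lies exactly $d_v^2/(2\sqrt{p_v})$ below its tangent at $p_v$. Hence (5) gives
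$$\Phi^+(q)-\Phi(p)\le\sum_v\Big[-2r_v\sqrt{p_v}d_v-\Big(r_v+\frac{b_v}{2\sqrt{p_v}}\Big)d_v^2\Big]+\sum_{v\text{ active}}2r_v(p_v+\sqrt{p_v}d_v).$$
The factor multiplying $-d_v^2$ is at least $b_v/(4\sqrt{p_v})$. For active nodes, the terms linear in $d_v$ cancel. For passive nodes, maximize over $d_v$. ∎

## 5. Warm-up: Fixed Sampling Rates

Active nodes are useful only while their weights stay nonnegative. Moving weight from a node to its children is free, because $\sum_{c:\,c^-=v}\sqrt{u_cq_c}\le\sqrt{u_vq_v}$. We now build a template on this fact.

**Nodes.** We are given a tree, bounds $s_v>0$, an integer $N\ge64$, and numbers $u_v>0$ with $u_{\rm root}=1$ and $\sum_{c:\,c^-=v}u_c\le u_v$. The *core* consists of the non-root nodes with $u_v\ge N^{10}/T$, and each path must contain at most $N$ of them. The *fringe* is a given set of further nodes, with fixed rates $\pi_v\le1$. All other nodes are ignored. Set
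$$b_v=\sqrt{u_v}\ \text{ on the core},\qquad b_v=8s_v\sqrt{T/\pi_v}\ \text{ on the fringe},\qquad\Psi=\max_q\sum_{v\text{ fringe}}b_v\sqrt{q_v}.$$
Put $\Lambda=\ln N$ and $n=\lceil T/N\rceil$. Round $t$ belongs to *epoch* $i(t)=\lceil t/n\rceil\le N$. If the core is nonempty, then $n\le2T/N$.

Core nodes start *alive* and may die. In each round, an alive node has an integer *class* $k_{t,v}\ge0$, fixed before the distribution $p_t$ is chosen. Classes other than $0$ are needed only in Section 6.

**The sampler.** Given $p_t$, a sampler declares some alive nodes active, and all other core and fringe nodes passive. It then plays and returns estimates $z_{t,v}$. Define $x_{t,v}=3^{k_{t,v}}\sqrt{p_{t,v}/u_v}\,r_{t,v}$ for active $v$, and $x_{t,v}=0$ otherwise. For all hints in $[-s_v,s_v]$, we require the following.

- **(S1)** $|\mathbb E_tz_{t,v}|\le s_v$. On every path, $\sum_v|x_{t,v}|\le1/N$, and $\mathbb E_t(\sum_v\eta_vx_{t,v})^2\le\frac1n\sum_v\eta_v^2$ for all real $\eta_v$.
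- **(S2)** Passive nodes use direct estimators. For passive core nodes, $32s_v^2/\pi_v\le N^2u_v/T$.
- **(S3)** The sum of $\sqrt{u_vp_{t,v}}$ over alive passive nodes is at most $2/N$.

**The weights.** For integers $0\le l\le h$, let
$$\kappa^0(h,l)=\frac{h+1-l}{(h+1)(h+2)},\qquad\kappa^1(h,l)=\frac{l+1}{(h+1)(h+2)},$$
and let both kernels vanish elsewhere. Write $v^{(l)}$ for the $l$-th ancestor of $v$, with $v^{(0)}=v$. For $\omega\in\{0,1\}$, an epoch $i\le N$ and a parameter $B\ge4$, define
$$Y_t^{\omega,k}(i,v)=\sum_{t'\le t}\sum_l\kappa^\omega(i-i(t'),l)\,x_{t',v^{(l)}}\mathbf 1\{k_{t',v^{(l)}}=k\},\qquad W^\omega_t(i,v)=B+\sum_k3^{-k}Y_t^{\omega,k}(i,v).$$
The inner sum runs over core ancestors. Thus noise that is $h$ epochs old is spread evenly over $h+1$ levels. At the end of an epoch, $W^0$ stays at $v$ and $W^1$ passes to its children. The objective in round $t$ is
$$\Phi_t(q)=\sum_{t'<t}\sum_vz_{t',v}(p_{t',v}-q_v)+\sum_vb_v\sqrt{q_v}+2\sum_{v\text{ alive}}(W^0_{t-1}+W^1_{t-1})(i(t),v)\sqrt{u_vq_v}.$$

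**Monitors.** Each core node $v$ carries at most $N^4$ *monitors*. A monitor is an observable process with $S_0=0$ such that, in every round that starts with $v$ alive,
$$\mathbb E_t\exp(S_t-S_{t-1})\le1+\alpha_t+\sum_w\lambda_{t,w}\mathbb E_tx_{t,w}.\tag{6}$$
The $\alpha_t\ge0$ are deterministic with sum at most $66\Lambda$, and the $\lambda_{t,w}$ are known before $p_t$ is chosen. If a monitor of $v$ exceeds $80\Lambda$ at the end of a round, then $v$ and its core descendants die. The monitors must ensure:

- **(W)** If $v$ is alive at the start of round $t$, then $W_t^\omega(i,v)\ge0$ for all $\omega$ and $i$.

For each monitor let $\mathcal E_t=\exp(S_t-\sum_{t'\le t}\alpha_{t'})$, frozen once its node dies. Put
$$D_{t,w}=N^{-5}\sum_{v\text{ alive}}u_v\sum_{\text{monitors of }v}\mathcal E_{t-1}e^{-\alpha_t}\lambda_{t,w},\qquad\vartheta_{t,w}=\frac{9^{k_{t,w}}\min\{D_{t,w},0\}^2}{4u_w}.$$

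> **Algorithm 1.** In round $t$, fix the classes. Let $p_t$ maximize the concave function $\Phi_t(q)-\sum_{v\text{ alive}}s_v|q_v-\vartheta_{t,v}|$ over $\Delta_K$. Call the sampler, then update the weights and the monitors.

The square root has infinite slope at zero, so $p_{t,v}>0$ on the core and the fringe. The optimality condition supplies the hints, which satisfy (5). For alive $v$, the hint is $m_{t,v}=s_v\,\mathrm{sign}(p_{t,v}-\vartheta_{t,v})$, or some value in $[-s_v,s_v]$ in case of a tie. All other hints are zero.

**Proposition 4.** *Under (S1)–(S3) and (W), every $q\in\Delta_K$ satisfies*
$$\mathbb E\sum_{t\le T}\sum_vz_{t,v}(p_{t,v}-q_v)\le7NB+\tfrac32\Psi.$$
*If all classes are $0$, the processes $\pm Y^{\omega,0}(i,v)$ are monitors that ensure (W) with $B=80\Lambda+1$.*

The proof is in Appendix C.

## 6. Two-Point Bandit Feedback

To match Theorem 2, we must reduce $B$ from order $\Lambda$ to order $\sqrt\Lambda$. Two-point feedback lets us choose the level of each comparison, so we can sample more often where a weight has fluctuated too much.

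Let $M=80\sqrt\Lambda$. Let $\tilde Y^{\omega,k}(i,v)$ be $Y^{\omega,k}(i,v)$ stopped the first time its absolute value is at least $2^kM$. The class of an alive node $v$ in round $t$ is the least $k$ such that neither $\tilde Y^{0,k}(i(t),v)$ nor $\tilde Y^{1,k}(i(t),v)$ has stopped. Dead nodes have class $0$. A core node of class $k$ will be sampled at a rate proportional to $9^k$.

**Proposition 5.** *For these classes, there are monitors such that every path satisfies $\sum_{v\text{ core}}9^{k_{t,v}}\le43N$ in every round. Under (S1), they satisfy (6) and ensure (W) with $B=9M$.*

Combining this with a suitable sampler gives our main result. Both statements are proved in Appendix D.

**Theorem 6.** *For every tree and every positive $\delta\in\Delta_L$, there is an algorithm that satisfies, for all $T$,*
$$\mathrm{Reg}_T\lesssim\mathfrak C_T\sqrt{\ln(eL)}\le\sqrt{K_{\rm eff}(\sigma)\,T\ln(eL)},$$
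*as well as both bounds in (1). It does not need to know $T$, and it uses only the difference between the two observed losses.*

With Theorem 2, the critical tree has $\mathrm{Reg}_T^*\asymp L\sqrt{T\ln(eL)}$ for $T\ge4^L$. Hence no smaller function of $L$ can replace $\sqrt{\ln(eL)}$ in Theorem 6. We do not determine where each individual tree lies between the two bounds. The environment in Theorem 2(b) is adaptive, as the model allows, and we leave open whether oblivious environments force the same factor.

## 7. Application: Lipschitz Bandits in the Plane

Now let $\mathcal A\subseteq[0,1]^2$, and let the losses be $1$-Lipschitz. Eldowa et al. (2026, Corollary 5) obtain regret $O(\sqrt T(\ln T)^{3/2})$. Applying Theorem 6 to dyadic squares already gives $O(\sqrt{T\ln\ln T}\ln T)$.

The geometry allows more. A difference between two large squares is a linear combination of differences between small adjacent squares. One comparison of nearby points can therefore serve many levels at once.

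**Theorem 7.** *For $T$ larger than a universal constant,*
$$\mathrm{Reg}_T^*\lesssim\sqrt{T\ln T}\,(\ln\ln T)^{3/2}.$$
*If $\mathcal A=[0,1]^2$, then also $\mathrm{Reg}_T^*\gtrsim\sqrt{T\ln T}$, even against i.i.d. losses.*

The proof is in Appendix E. The exponent of $\ln T$ is thus exactly $1/2$, and the power of $\ln\ln T$ remains open.

## References

- S. Banerjee, A. Bhatt, C. L. Yu (2024). The SMART approach to instance-optimal online learning. arXiv:2402.17720.
- G. David, S. Semmes (1993). *Analysis of and on Uniformly Rectifiable Sets*. AMS.
- K. Eldowa, P. Gaillard (2026). Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard (2026). Leveraging similarities in multi-armed bandits. arXiv:2606.23414.
- D. Levin, Y. Peres (2010). Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* 117.
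- M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati (2022). Nested bandits. *ICML*.
- A. Rakhlin, K. Sridharan (2013). Online learning with predictable sequences. *COLT*.
- M. Talagrand (1990). Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* 18.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- J. Zimmert, Y. Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** (a) Let $J(x)=\max\{j:\sigma_j>x\}$. Put $J_0=0$ and $J_k=J(2^{-k}\sigma_1)$ for $k\ge1$. Whenever $J_k>J_{k-1}$, keep level $J_k$ and give it scale $2^{1-k}\sigma_1$. For $J_{k-1}<j\le J_k$ we have $2^{-k}\sigma_1<\sigma_j\le2^{1-k}\sigma_1$. This proves both claims on compatibility.

Fix $u$. Since $\phi$ is subadditive, $h_j=\sum_{v\in V_j}\phi(Tu_v)$ is nondecreasing in $j$. Hence each kept level satisfies
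$$\sum_{J_{k-1}<j\le J_k}(\sigma_j-\sigma_{j+1})h_j\le2^{1-k}\sigma_1h_{J_k}\le4\int_{2^{-k-1}\sigma_1}^{2^{-k}\sigma_1}h_{J(x)}\,dx.$$
Sum over the kept levels and use $\int_0^{\sigma_1}h_{J(x)}dx=\sum_j(\sigma_j-\sigma_{j+1})h_j$.

(b) Let $u^0$ attain $F$. First-order optimality and $x\phi'(x)\le\phi(x)$ give, for every $a$,
$$\sum_{v\preceq a}\frac{\sigma'_vT}{2\sqrt{1+Tu^0_v}}\le\sum_v\sigma'_vTu^0_v\,\phi'(Tu^0_v)\le F.$$
Let $u$ be the average of $u^0$ and the uniform distribution. Concavity gives the first part of (2). The second follows from $1+Tu^0_v\le3\max\{1,Tu_v\}$. ∎

## Appendix B. Proofs of Section 3

### B.1 A reduction to revealed signs

By Lemma 1, we may assume $\sigma_{j+1}\le\sigma_j/2$. In each round, draw independent uniform variables $\zeta_v\in[-1,1]$ and independent signs $\xi_v$ with means $-\theta_{t,v}$. The biases $\theta_{t,v}\in[0,1/2]$ may depend on past actions. Define
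$$20\,y_t(a)=4\sigma_1\zeta_{\rm root}+\sum_{v\preceq a}\sigma_v(\xi_v+4\zeta_v).$$
This loss is compatible.

**Lemma 8.** *The feedback can be simulated from the signs in a random set of nodes. Given the two actions, this set is independent of the signs and has expected size at most $6$.*

*Proof.* Let $\zeta$ be uniform on $[-1,1]$, and let $\eta_1,\eta_2,\ldots\in[-1,1]$. Let $I_k$ be the interval with center $\sum_{l\le k}2^{-l}\eta_l$ and radius $1-2^{-k}$. These intervals increase, and $I_k\setminus I_{k-1}$ has length $2^{1-k}$. So we can sample $\zeta+\sum_l2^{-l}\eta_l$ by choosing $k\ge1$ with probability $2^{-k}$ and returning a uniform point of $I_k\setminus I_{k-1}$. This reads only $\eta_1,\dots,\eta_k$, which is two terms on average.

Let the actions be $a,b$, with ancestors $a_j,b_j$ that first differ at level $s$. Sample all uniform variables except $\zeta_{\rm root}$ and $\zeta_{a_s}$. Up to known shifts:

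- $5y_t(b)/\sigma_1$ has the form above, with $\zeta=\zeta_{\rm root}$ and $\eta_l=2^{l-2}\sigma_l\xi_{b_l}/\sigma_1$.
- $5(y_t(a)-y_t(b))/\sigma_s$ has that form, with $\zeta=\zeta_{a_s}$ and $\eta_l=2^{l-2}\sigma_j(\xi_{a_j}-\xi_{b_j})/\sigma_s$ for $j=s+l-1$.

The two quantities are conditionally independent. Sampling them reads at most $2+4$ signs on average. If $a=b$, only the first is needed. ∎

We may therefore assume that the learner sees these signs. Let $\iota_{t,v}$ be the probability, given the actions of round $t$, that $\xi_v$ is revealed. Then $\sum_v\iota_{t,v}\le6$. Let $P_0$ be the law of the transcript when all biases vanish.

### B.2 Proof of Theorem 2(a)

Take $u$ from (2), and let $\epsilon=1/30$. Under $P_a$, each $v\preceq a$ has the constant bias $\theta_v=\epsilon\min\{1,(Tu_v)^{-1/2}\}$, and all other biases vanish. A revealed sign with bias $\theta$ contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to $\mathrm{KL}(P_0\|P_a)$. Hence
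$$\sum_au_a\mathrm{KL}(P_0\|P_a)\le\sum_vu_v\theta_v^2\,\mathbb E_0\sum_t\iota_{t,v}\le6\epsilon^2.$$
By Pinsker's inequality, the average total variation distance is at most $\sqrt3\epsilon$.

Put $h_a(b)=T\sum_{v\preceq a,\,v\preceq b}\sigma_v\theta_v$. By (2), $0\le h_a\le\epsilon R$ and $\sum_au_ah_a(a)\ge\epsilon R/8$. Also, $\sum_au_ah_a(b)\le2\epsilon\sigma_1\sqrt T$ for every $b$. Changing measure from $P_a$ to $P_0$ gives
$$20\,\mathrm{Reg}_T^*\ge\epsilon\big(R/8-2\sigma_1\sqrt T-\sqrt3\epsilon R\big)\ge\epsilon\big(R/16-2\sigma_1\sqrt T\big).$$

Alternatively, give bias $\epsilon/\sqrt T$ to one of two nodes of $V_1$, chosen uniformly. The same argument gives $20\,\mathrm{Reg}_T^*\ge\epsilon(\frac12-\epsilon)\sigma_1\sqrt T$. Together, the two bounds imply $\mathrm{Reg}_T^*\gtrsim R$. ∎

### B.3 Proof of Theorem 2(b)

Let $\ell=\lfloor L/2\rfloor$. By part (a), we may assume $\ell\ge6$. We bias only the first $\ell$ levels, during $\ell$ epochs of length $n=\lfloor T/\ell\rfloor\ge\ell4^\ell$.

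**The environment.** The *charge* of $v$ is the sum of $\iota_{t,v}$ over the completed rounds of the current epoch. A node of level $j$ is *open* while its charge is at most $Q_j=48n/(\ell4^j)\ge1$. Put $H=\sum_{x=1}^\ell1/x$. Let $\beta_x=1/(4x\sqrt H)$ for $1\le x\le\ell$, and $\beta_x=0$ otherwise. Then $\sum_xx\beta_x^2=1/16$.

Draw a leaf $a^*$ and an offset $\mu\in\{1,\dots,3\ell\}$, uniformly and independently. In epoch $i$, the ancestor of $a^*$ at level $j\le\ell$ has bias $\beta_{\mu-i-j}/\sqrt{Q_j}$ while it is open. All other biases vanish.

**A second-moment bound.** Fix $\mu,i,j$ with $\mu-i-j\ge1$, and fix $v\in V_j$. Let $\mathcal L_a$ be the likelihood ratio with respect to $P_0$, up to the end of epoch $i$, when $a^*=a$. Consider leaves $a,a'$ below $v$ whose last common ancestor has level $j+d$. Let $\theta,\theta'$ be their biases.

Given the past and the actions, one round multiplies $\mathcal L_a\mathcal L_{a'}$ by a factor whose $P_0$-mean is
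$$\mathbb E\prod_{w\text{ revealed}}(1+\theta_{t,w}\theta'_{t,w})\le1+2\sum_w\iota_{t,w}\theta_{t,w}\theta'_{t,w}.$$
Here we used $\sum_w\theta_{t,w}\theta'_{t,w}\le1$. Thus $\mathcal L_a\mathcal L_{a'}\exp(-2\sum_{t,w}\iota_{t,w}\theta_{t,w}\theta'_{t,w})$ is the terminal value of a supermartingale started at $1$.

In epoch $i'$, a common ancestor of level $j'$ collects charge at most $2Q_{j'}$ while open. It contributes at most $2\beta^2_{\mu-i'-j'}$ to the sum in the exponent. At most $x$ pairs with $i'\le i$ and $j'\le j$ satisfy $\mu-i'-j'=x$. So the first $j$ levels contribute at most $1/8$ in total. Each further common level also contributes at most $1/8$. Hence $\mathbb E_0\mathcal L_a\mathcal L_{a'}\le e^{(1+d)/4}$.

Let $\mathcal L$ be the average of $\mathcal L_a$ over the leaves below $v$. Then
$$\mathbb E_0\mathcal L^2\le\sum_{d\ge0}4^{-d}e^{(1+d)/4}\le2.$$
By Cauchy–Schwarz, every $X\in[0,1]$ determined by the first $i$ epochs satisfies
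$$\mathbb E[X\mid\mu,\ v\preceq a^*]\le\sqrt{2\,\mathbb E_0X}.\tag{7}$$

**The regret.** Let $O_{i,v}$ indicate that the final charge of $v$ in epoch $i$ exceeds $Q_j$. Let $X_{i,v}$ be the fraction of that epoch's plays that fall below $v$. When $v\preceq a^*$, the pair $(i,v)$ contributes at least
$$\sqrt{n\ell/48}\;\beta_{\mu-i-j}\,(1-O_{i,v}-X_{i,v})$$
to twenty times the regret against $a^*$.

Average over a uniform $j\le\ell$ and a uniform $v\in V_j$. By Markov's inequality, the average of $\mathbb E_0O_{i,v}$ is at most $6n/(48n)=1/8$. Hence the average of $\sqrt{2\mathbb E_0O_{i,v}}$ is at most $1/2$. The average of $\sqrt{2\mathbb E_0X_{i,v}}$ is at most $\ell^{-1}\sum_j\sqrt2\,2^{-j}\le1/4$.

Finally, $\mathbb E\beta_{\mu-i-j}=\sqrt H/(12\ell)$ for all $i,j\le\ell$. Applying (7) and summing,
$$20\,\mathrm{Reg}_T^*\ge\ell^2\sqrt{\frac{n\ell}{48}}\cdot\frac{\sqrt H}{12\ell}\cdot\frac14\gtrsim L\sqrt{T\ln L}.\qquad∎$$

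## Appendix C. Proofs of Section 5

**Proof of Proposition 4.** Lemma 3 applies in every round. For active nodes, (S1) gives $|r_{t,v}|\sqrt{p_{t,v}}\le b_v/N$. For passive nodes, use (4) and $b_v\ge8s_v$; on the core, the latter follows from (S2) and $T\ge N^{10}$.

*Moving the weights.* Since $\kappa^0(0,0)+\kappa^1(0,0)=1$, the function $\Phi_t^+$ of Lemma 3 has the weights $(W^0_t+W^1_t)(i(t),v)$. By (W), deleting the weights of newly dead nodes can only lower it.

We have $\kappa^0(h,l)+\kappa^1(h,l-1)=1/(h+2)$ for $0\le l\le h+1$. So if round $t$ ends epoch $i$, then
$$(W^0_t+W^1_t)(i+1,v)=W^0_t(i,v)+W^1_t(i,v^-),$$
where $W^1=B$ at the root. The parent of an alive node is alive or is the root. By (W) and Cauchy–Schwarz, the change of epoch therefore raises the objective by at most $2B$, pointwise. Moreover, $\max\Phi_1\le N(1+4B)+\Psi$.

*Cancelling the linear terms.* Let
$$U_t=N^{-5}\sum_{v\text{ core}}u_v\sum_{\text{monitors of }v}\mathcal E_t .$$
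Then $U_0\le1$, and (6) gives $\mathbb E_tU_t\le U_{t-1}+\sum_wD_{t,w}\mathbb E_tx_{t,w}$. Add this to the bound of Lemma 3. An active node then contributes
$$\Big(2p_{t,v}+3^{k_{t,v}}D_{t,v}\sqrt{p_{t,v}/u_v}\Big)\big(\mathbb E_tz_{t,v}-m_{t,v}\big).$$
The first factor has the sign of $p_{t,v}-\vartheta_{t,v}$. By the form of the hints and $|\mathbb E_tz_{t,v}|\le s_v$, the product is nonpositive.

*Passive nodes.* By (4), a passive node costs at most $32s_v^2\sqrt{p_{t,v}}/(\pi_vb_v)$ in conditional expectation. On the fringe this equals $b_v\sqrt{p_{t,v}}/(2T)$, for a total of at most $\Psi/2$. On the core it is at most $(N^2/T)\sqrt{u_vp_{t,v}}$. By (S3), alive nodes cost at most $2N$ in total.

Let $u_{\rm dead}$ be the sum of $u_v$ over the topmost nodes that are dead after round $T$. By Cauchy–Schwarz at each depth, dead nodes cost at most $N^3\sqrt{u_{\rm dead}}\le1+N^6u_{\rm dead}$ in total. Each topmost dead node has a monitor with $\mathcal E_T\ge N^{80-66}$. Thus $U_T\ge N^9u_{\rm dead}$, and dead nodes cost at most $1+U_T$.

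*Summing.* Adding up the rounds and cancelling $\mathbb EU_T$ gives
$$\mathbb E\max\Phi_T^+\le6NB+3N+2+\tfrac32\Psi\le7NB+\tfrac32\Psi.$$
All weights in $\Phi_T^+$ are nonnegative, so the first claim follows.

*Fixed rates.* By (S1), an increment of $\pm Y^{\omega,0}(i,v)$ in epoch $i-h$ has absolute value at most $1$ and second moment at most $\alpha_t=1/(n(h+1))$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives (6), with $\sum_t\alpha_t\le1+\Lambda$. If $v$ starts round $t$ alive, then $|Y_t^{\omega,0}(i,v)|\le80\Lambda+1$, which gives (W). ∎

## Appendix D. Proofs of Section 6

### D.1 Proof of Proposition 5

Let $\bar k$ be the least integer with $16^{\bar k}>N$. For each $\omega$ and each $k\le\bar k$, which we drop from the notation, attach the following processes to every core node $v$:

(i) for each epoch $i$,
$$S_t=\frac{\sqrt\Lambda}{NM^3}\sum_{w\preceq v}\tilde Y_t(i,w)^4;$$

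(ii) for each epoch $i$ and all $0\le l\le h\le N-i$ with $v^{(l)}$ in the core,
$$S_t=\pm\sqrt\Lambda\,\big(Y_{t\wedge in}(i+h,v)-Y_{t\wedge(i-h-1)n}(i,v^{(l)})\big),$$
where $Y_t=0$ for $t\le0$.

There are at most $6(\bar k+1)N^3\le N^4$ of these per node. While $v$ is alive, the sum in (i) is at most $NM^4$, and the difference in (ii) is at most $M$ in absolute value.

**The sampling budget.** Apply (i) at the deepest alive node of a path. For each $\omega$, at most $N16^{-k}$ alive nodes of the path have a stopped process $\tilde Y^{\omega,k}(i(t),\cdot)$. So no class exceeds $\bar k$, and
$$\sum_v9^{k_{t,v}}\le N+\sum_{k\ge0}9^{k+1}\cdot2N16^{-k}\le43N.$$
This step does not use (S1).

**Property (W).** Suppose that $v$ is alive and $Y(i+h,v)$ changes in round $t$ of epoch $i$. Then some $v^{(l)}$ with $l\le h$ has class $k$, so $|Y_{t'}(i,v^{(l)})|<2^kM$ for all $t'<t$. By (ii) and (S1),
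$$|Y_t(i+h,v)|\le2^kM+M+1\le3\cdot2^kM.$$
Hence $W_t^\omega\ge B-3M\sum_k(2/3)^k\ge0$.

**Inequality (6) for (i).** Consider a round of epoch $i-h$. Write $\tilde Y_w$ for the current value of $\tilde Y(i,w)$ and $d_w$ for its increment. By (S1), $|d_w|\le1/N$ and $\mathbb E_td_w^2\le1/(n(h+1))$. The increment of $S$ is $I+\varrho$, where
$$I=\frac{4\sqrt\Lambda}{NM^3}\sum_w\tilde Y_w^3d_w,\qquad0\le\varrho\le\frac{\sqrt\Lambda}{NM^3}\sum_w(8\tilde Y_w^2+3)d_w^2.$$
Hölder's inequality gives $\sum_w|\tilde Y_w|^3\le NM^3$ and $\sum_w\tilde Y_w^2\le NM^2$. Therefore
$$|I|\le4\sqrt\Lambda/N,\qquad\varrho\le1/(8N^2),\qquad\mathbb E_t\varrho\le1/(8n(h+1)).$$

The term $I$ is linear in $x_t$, with coefficients known in advance. Apart from its prefactor, these coefficients are dominated by a convolution of $\kappa(h,\cdot)$ with $(|\tilde Y_w|^3)_w$. The two sequences have $\ell^{4/3}$ norms at most $(h+1)^{-1/4}$ and $N^{3/4}M^3$. By Young's inequality, the convolution has $\ell^2$ norm at most the product of these. So (S1) yields
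$$\mathbb E_tI^2\le\frac{16\Lambda}{n\sqrt{N(h+1)}}.$$
Since $e^{I+\varrho}\le1+I+2I^2+2\varrho$, we obtain (6) with $\sum_t\alpha_t\le64\Lambda+(1+\Lambda)/4\le66\Lambda$.

**Inequality (6) for (ii).** The increments are linear in $x_t$ and at most $\sqrt\Lambda/N$ in absolute value. Consider epoch $i-g$. If $0\le g\le h$, the coefficient vector of the difference has squared norm at most $1/(h+1)$.

If $g>h$, this vector is a restriction of $\kappa(g+h,\cdot)-\kappa(g,\cdot-l)$. Every row of $\kappa$ has mass $1/2$, and $\kappa(g+1,l'+b)\ge\frac{g+1}{g+3}\kappa(g,l')$ for $b\in\{0,1\}$. So passing to the next row, with a shift of $0$ or $1$, changes a row by at most $2/(g+3)$ in $\ell^1$. Since $l\le h$, our vector has $\ell^1$ norm at most $2h/(g+3)$. Its entries are at most $1/(g+1)$ in absolute value.

The squared norms therefore sum to at most
$$1+\sum_{g>h}\frac{2h}{(g+1)(g+3)}\le3 .$$
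By (S1), inequality (6) holds with $\sum_t\alpha_t\le3\Lambda$. ∎

### D.2 The new bound for a known horizon

Pass to the tree of Lemma 1, write $\sigma$ for its scales, and take $u$ from (2). Let $N=\max\{64,2L\}$, and rescale the losses so that $R=N/120$. We ignore the nodes with $u_v<1/T$. By (2) and (3), they contribute at most $2R$ to the regret. For the other nodes, the numbers $\gamma_v=\sigma_v\sqrt{T/u_v}/R$ sum to at most $1$ on every path.

**Core.** Replace each core node $v$ by a chain of $n_v=\lceil N\gamma_v/2\rceil$ copies. Each path then has at most $N/2+L\le N$ core copies. A copy estimates $\ell_v/n_v$: it compares $\nu_v$ with $\nu_{v^-}$ and divides the observation by $n_v$. The result is at most $\frac1{60}\sqrt{u_v/T}$ in absolute value, and we take this as its bound $s_v$. A copy of class $k$ has rate $9^k/(100N)$. It is active if it is alive and $p_v\ge u_v/N^4$.

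**Fringe.** The fringe consists of the nodes with $1/T\le u_v<N^{10}/T$. They have $s_v=\sigma_v$ and $\pi_v=\gamma_v/2$. All estimators, on both the core and the fringe, are direct. By Proposition 5, the rates sum to at most $1$ on every path.

**Load.** Siblings may have different rates, so we cannot simply take $\nu_w=p|w$. Let $\bar\pi_v$ be the total rate of $v$ and its copies, with $\bar\pi=0$ at the root and at ignored nodes. For $a\succeq w$, let $c(w,a)$ be the child of $w$ above $a$, and define
$$\nu_w(a)\propto p(a)\,(\bar\pi_w+\bar\pi_{c(w,a)}).$$
The second term is omitted at leaves. If the normalizing constant vanishes, $\nu_w$ is any distribution below $w$. The normalizing constant is exactly the probability that $\nu_w$ is used in a comparison. Hence the load at $a$ is $2p(a)\sum_{v\preceq a}\bar\pi_v\le2p(a)$.

**The sampler conditions.** Conditions (S2) and (S3) follow from the definitions. For (S1), write $r_v=Z_v-(s_v+m_v)$. Here $0\le Z_v\le2s_v/(p_v\pi_v)$, the variable $Z_v$ is nonzero with probability at most $p_v\pi_v$, and at most one $Z_v$ is nonzero. Bound the deterministic part by Cauchy–Schwarz, using $\sum_v\pi_v\le1$. On a path, this gives
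$$\mathbb E_t\Big(\sum_v\eta_vx_v\Big)^2\le16\sum_{v\text{ active}}\eta_v^2\frac{9^{k_v}s_v^2}{u_v\pi_v}\le\frac{4N}{9T}\sum_v\eta_v^2\le\frac1n\sum_v\eta_v^2.$$
Active nodes have $Tp_v\ge N^6$. Hence $\sum_v|x_v|\le\frac{10}{3N^2}+\frac{43N}{30\sqrt T}\le\frac1N$ whenever the core is nonempty.

**The fringe term.** Here $b_v=8R\sqrt{2\gamma_vu_v}$. Since $\sqrt{u_vq_v}\le(u_v+q_v)/2$,
$$\Psi\lesssim R\max_a\sum_{v\preceq a,\ v\text{ fringe}}\sqrt{\gamma_v}.$$
Group the fringe nodes of a path by the value of $\lfloor\log_2(Tu_v)\rfloor$. There are $O(\Lambda)$ groups. Within a group, $\gamma_v$ decreases by a factor of at least $\sqrt2$ per level, because the scales halve. So the first node dominates each group's sum, and Cauchy–Schwarz over the groups gives $\Psi\lesssim R\sqrt\Lambda$.

Propositions 4 and 5, together with (3), give $\mathrm{Reg}_T\lesssim R\sqrt\Lambda$. Undoing the scaling, the regret is at most $\bar R(T)=C\mathfrak C_T\sqrt{\ln(eL)}$ for a universal $C$. Padding with zero losses shows that the same bound holds at all earlier times.

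### D.3 Proof of Theorem 6

We first give an observable regret bound for the learner of Eldowa et al., with slightly different constants. Work on the original tree. Let
$$H_j(q)=\sum_{v\in V_j}\sqrt{q_v}-1,\qquad b_{s,j}=8\sigma_j\big(1/\delta_j+\sqrt{s/\delta_j}\big).$$
In its $s$-th round, this *baseline* chooses $p_s$ to maximize $\sum_{s'<s}\sum_vz_{s',v}(p_{s',v}-q_v)+\sum_jb_{s,j}H_j(q)$. It draws $j\sim\delta$ and $A_1\sim p_s$. It draws $A_2$ from $p_s$ conditioned on the ancestor of $A_1$ at level $j-1$. Then it sets
$$z_{s,v}=\mathbf 1\{v\in V_j\}\,\frac{o+\sigma_j}{\delta_j}\Big(\frac{\mathbf 1\{v\preceq A_1\}}{p_{s,v}}-1\Big).$$
Both actions have law $p_s$. Terms that are constant on a level cancel, so $\sum_vz_{s,v}(p_{s,v}-q_v)$ is unbiased for (3).

For $v\in V_j$, we have $z_{s,v}\ge-b_{s,j}/4$ and $\mathbb Ez_{s,v}^2\le4\sigma_j^2(1-p_{s,v})/(\delta_jp_{s,v})$. Put
$$\beta_0=8\sqrt{K_{\rm eff}(\sigma/\delta)},\qquad\beta_s=\frac{12}{\sqrt s}\sum_j\frac{\sigma_j}{\sqrt{\delta_j}}H_j(p_s)\le\tfrac32\beta_0.$$
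The maximum of the objective starts at most at $\beta_0$. Raising the weights from $b_{s-1,j}$ to $b_{s,j}$ increases it by at most $2\beta_s/3$. By Lemma 3 with no active nodes and zero hints, the estimate increases it by at most $\beta_s/3$ in conditional expectation. So on any predictably chosen set of rounds, the baseline has regret at most $\beta_0+\mathbb EZ$, where $Z$ is the sum of $\beta_s$ over the rounds it plays.

Now split time into blocks $\{2^k,\dots,2^{k+1}-1\}$.

- If $\bar R(2^k)<\beta_0$, play the block with a fresh copy of the algorithm of Appendix D.2, with horizon $2^k$.
- Otherwise, resume the baseline until the $\beta_s$ collected in this block exceed $\bar R(2^k)$. Then give the rest of the block to such a copy.

Since $\phi(x)/\sqrt x$ increases, $\bar R(2T)\ge\sqrt2\,\bar R(T)$. Each block is charged at most $\frac72\bar R(2^k)$. The term $\beta_0$ is paid only if $\beta_0\le\bar R(T)$. Hence $\mathrm{Reg}_T\lesssim\bar R(T)$.

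The blocks of the first kind cost at most $4\beta_0$ in total. Every later copy costs less than the $\beta_s$ collected in its block. So we also have $\mathrm{Reg}_T\le5\beta_0+2\mathbb EZ$. The inequality $Z\le24\sqrt{K_{\rm eff}(\sigma/\sqrt\delta)T}$ gives the first bound in (1).

Under Condition 1, Cauchy–Schwarz gives $H_j(p)\le\sqrt{\Gamma(j,\Delta)\langle p,\Delta\rangle}$, and then
$$\mathbb EZ\le12\sqrt{K^{\rm sto}_{\rm eff}(\sigma/\sqrt\delta)\ln(eT)\,\mathrm{Reg}_T}.$$
Solving for $\mathrm{Reg}_T$ gives the second bound in (1). ∎

## Appendix E. Proofs of Section 7

### E.1 A decomposition of the square

Take the tree of dyadic squares that meet $\mathcal A$, down to level $L=\lceil\log_4T\rceil$, and choose one action in each leaf. This discretization costs at most $\sqrt{2T}$. Let $u_v$ be the area of $v$, and let $N=\max\{64,L\}$.

Given a positive $p$, put $f_v=p_v/u_v$ and $g_v=\sqrt{u_vp_v}$. The sum of $g$ over disjoint squares inside $w$ is at most $g_w$. In this subsection, sums and counts of ancestors include the root.

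Fix an integer $J\ge1$. We *visit* nodes level by level and assign to each a *top* $\tau(w)\preceq w$. The root is visited and is its own top. A visited node $w$ is of one of three types.

- It is *final* if it is a leaf or has $J$ marked strict ancestors, as defined below. Nothing below it is visited.
- Otherwise, it is *regular* if it has four children $c$, all with $f_c/f_{\tau(w)}\in[1/2,2]$. Its children are visited and inherit its top.
- Otherwise, it is *broken*. Its children are visited and are their own tops.

Final and broken nodes are *tiles*. Two visited nodes are *neighbors* if they have the same level and the same top, and share a side. A node is *marked* if it is a tile or a neighbor of a tile. Every path contains at most $J+1$ marked nodes, and at most $J$ tops besides the root.

**Lemma 9.** *There is $J\lesssim\Lambda$, independent of $p$, such that the sum of $g_v$ over unvisited nodes is at most $1/N$.*

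*Proof.* We first show that, for a universal $C_0$ and every visited $w$,
$$\sum_{v\succeq w,\ v\text{ marked}}g_v\le C_0g_w.\tag{8}$$
The final nodes are disjoint, and so are the broken nodes with top $\tau(w)$. Together they contribute at most $2g_w$.

Next, consider a top $\tau$ strictly below $w$. Its tiles partition it. Split each broken tile into its four quarters, giving mass zero to any quarter that misses $\mathcal A$. The resulting partition $\mathcal P$ of $\tau$ satisfies
$$g_\tau-\sum_{Q\in\mathcal P}g_Q=\frac1{2\sqrt{f_\tau}}\sum_{Q\in\mathcal P}u_Q\big(\sqrt{f_Q}-\sqrt{f_\tau}\big)^2\gtrsim\sum_{v\text{ broken},\ \tau(v)=\tau}g_v,$$
because each broken tile has a quarter with $f_Q/f_\tau\notin[1/2,2]$. The next tops below $\tau$ belong to $\mathcal P$. Hence the left-hand sides, summed over $\tau$, telescope to at most $g_w$. So the tiles contribute $O(g_w)$ to (8).

Any other marked $v\succeq w$ has a neighboring tile. If this tile lies in $w$, charge $g_v$ to it. Neighbors have values of $g$ within a factor $2$, and each tile is charged at most four times. Otherwise, $v$ touches the boundary of $w$ and has the same top as $w$. There are at most $4\cdot2^k$ such nodes $k$ levels below $w$, each with $g_v\le2\cdot4^{-k}g_w$. This proves (8).

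Let $E_k$ be the sum of $g$ over marked nodes with exactly $k$ marked strict ancestors. By (8), $\sum_{l\ge k}E_l\le C_0E_k$ and $\sum_{l\ge0}E_l\le C_0$. Hence $E_J\le C_0(1-1/C_0)^J\le N^{-2}$ for $J=\lceil C_0\ln(C_0N^2)\rceil$. Every unvisited node lies below a node counted in $E_J$, and there are at most $N$ levels. ∎

### E.2 The upper bound of Theorem 7

We use Proposition 4 with all classes $0$. The fringe consists of all non-core levels, and their number is $L_f\lesssim\Lambda$. Rescale the losses to have Lipschitz constant $G=c\sqrt{N/(JT)}$, for a small universal $c$, and set $s_v=3G\sqrt{u_v}$. A node is active if it is alive, visited, and has $p_v\ge u_v/N^4$. Lemma 9 then gives (S3).

For regular $w$, let $\nu_w$ be the uniform average of the distributions of its four children. For every other node, let $\nu_w=p|w$. Nodes with the same top have densities $f$ within a factor $4$, so $\nu_w\le4\,(p|w)$.

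**Passive nodes.** We make direct comparisons at rate $1/(16N)$ on the core and $1/(16L_f)$ on the fringe. Their load is at most $p$. Condition (S2) holds for small $c$, and $\Psi\lesssim GL_f^{3/2}\sqrt T$.

**Links.** A *link* $e$ is either a pair of neighbors of which at least one is a tile, or a non-root top together with its parent. Let $u_e$ be the area of its smaller square and $\tau(e)$ the top of that square. We compare the distributions at the two endpoints with probability
$$P_e=\frac{f_{\tau(e)}u_e}{300J}.$$
This is at most $2p_w/(300J)$ for each endpoint $w$. A path contains at most $3J$ endpoints, and each belongs to at most $9$ links. So the links have load at most $3J\cdot9\cdot8p/(300J)\le p$. The total load is therefore at most $2p$.

**Expanding differences along links.** Let $d_e$ be the difference between the distributions at the endpoints of $e$. We claim that every visited non-root $v$ has an expansion
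$$\nu_v-\nu_{v^-}=\sum_eF_{v,e}d_e,\qquad|F_{v,e}|\le\sqrt{u_e/u_v},\tag{9}$$
over links inside $v^-$ with $\tau(e)=\tau(v)$.

If $v$ is a top, use its own link. Otherwise $v^-$ is regular. Then $\nu_v-\nu_{v^-}$ is a combination of differences between neighboring children of $v^-$, with coefficients of absolute value at most $1$. Keep the pairs that are links.

Every other pair $w,w'$ consists of two regular squares. Their children form two parallel rows $c_1,c_2,c_3,c_4$, and
$$\nu_{w'}-\nu_w=\frac14\sum_{\text{rows}}\big[(\nu_{c_2}-\nu_{c_1})+2(\nu_{c_3}-\nu_{c_2})+(\nu_{c_4}-\nu_{c_3})\big].$$
A pair at the next level receives either a quarter of at most two coefficients, or half of one. So the bound on the coefficients halves at each level. The process ends because visited leaves are tiles. This proves (9).

**Active nodes.** When link $e$ is drawn, set $z_v=F_{v,e}\,o/P_e$; when no link is drawn, set $z_v=0$. This is unbiased for $\ell_v$. Since $|o|\le3G\sqrt{u_e}$, we have
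$$\sqrt{f_v}\,|z_v|\lesssim GJ/\sqrt{p_v}.$$
The tiles with a given top are disjoint, and each has at most four neighbors. Hence $z_v\ne0$ with probability $O(p_v/J)$.

For active $v\preceq v'$ with the same top, at levels $j$ and $j'$, it follows that
$$\mathbb E_t\big|\sqrt{f_v}z_v\sqrt{f_{v'}}z_{v'}\big|\lesssim G^2J\sqrt{p_{v'}/p_v}\lesssim G^2J\,2^{-|j-j'|}.$$
If the tops differ, the product vanishes. The hints satisfy $\sqrt{f_v}|m_v|\le3G\sqrt{p_v}$. The masses $p_v$ of the visited nodes on a path sum to $O(J)$, since they decay geometrically under each top. On every path, we conclude that
$$\mathbb E_t\Big(\sum_v\eta_vx_v\Big)^2\lesssim G^2J\sum_v\eta_v^2=\frac{c^2N}T\sum_v\eta_v^2.$$
Active nodes have $Tp_v\ge N^6$, so also $\sum_v|x_v|\lesssim c\sqrt{NJ}/N^2\lesssim c/N$. Thus (S1) holds for small $c$.

Apply Proposition 4 with $B=80\Lambda+1$, and divide by $G$ to undo the scaling. This gives
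$$\mathrm{Reg}_T\lesssim\Lambda\sqrt{NJT}+\Lambda^{3/2}\sqrt T\lesssim\sqrt{T\ln T}\,(\ln\ln T)^{3/2}.\qquad∎$$

### E.3 The lower bound of Theorem 7

On $\mathbb R^2$, let $h(x)=\max\{0,-\ln\max\{|x|,T^{-1/2}\}\}$. This function is $\sqrt T$-Lipschitz and satisfies
$$h(0)=\tfrac12\ln T,\qquad\int h\le\frac\pi2,\qquad\int h^2\le\frac\pi2,\qquad\int|\nabla h|^2=\pi\ln T.$$
Draw $a^*$ uniformly from the square, and let $\epsilon=c/\sqrt{T\ln T}$. In each round, draw a fair bit $\chi$ and independent $\zeta_0,\zeta_1,\zeta_2$ with density $4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. Set
$$y_t(x)=\zeta_0+\zeta_1x_1+\zeta_2x_2-\epsilon\chi\,h(x-a^*).$$
This loss is $1$-Lipschitz for small $c$. Let $P_{a^*}$ be the law of the transcript, and $P_0$ its law without the last term.

Fix two actions $x,x'$. On these two points, $\epsilon h(\cdot-a^*)$ agrees with an affine function whose coefficient vector $\theta\in\mathbb R^3$ satisfies
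$$|\theta|^2\lesssim\epsilon^2\Big(h(x-a^*)^2+\frac{(h(x-a^*)-h(x'-a^*))^2}{|x-x'|^2}\Big),$$
where the fraction is omitted if $x=x'$. Since $\|h(\cdot+z)-h\|_2\le|z|\,\|\nabla h\|_2$, the average of $|\theta|^2$ over $a^*$ is $O(\epsilon^2\ln T)$.

Let $P$ be the law of $\zeta$ and $Q$ the law of $\zeta-\theta$. The observation has the same law as if the last term were absent and $\zeta$ were drawn from $(P+Q)/2$. The square root of the density of $P$ has a square-integrable gradient. Hence
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\int\frac{(dP-dQ)^2}{2(dP+dQ)}\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\lesssim|\theta|^2.$$
By data processing and the chain rule, the average of $\mathrm{KL}(P_0\|P_{a^*})$ is $O(c^2)$. For small $c$, the average total variation distance is therefore at most $1/2$.

Under $P_0$ the actions are independent of $a^*$, so $h(A_{t,i}-a^*)$ has mean at most $\pi/2$. Changing measure gives
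$$\mathrm{Reg}_T^*\ge\frac{\epsilon T}2\Big(\frac{h(0)}2-\frac\pi2\Big)\gtrsim\sqrt{T\ln T}.\qquad∎$$
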